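# High-Order ODE Solvers in Diffusion Models with Non-Smooth Scores: Convergence and Sharp Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deterministic diffusion samplers integrate the probability flow ODE with a learned score. Training controls the $L^2$ error $\varepsilon$ of this score, but total variation guarantees also require information on its derivatives. We ask what remains true for a ReLU network with arbitrary weights. We consider piecewise polynomial, possibly discontinuous, scores that change piece $N$ times on average along a random Gaussian ellipse. For compactly supported data in dimension $d$, we prove that $M$ uniform steps of an explicit $p$-th order Runge–Kutta scheme have total variation error
$$\widetilde O\Big(M^{1/3}\big((N+d)\varepsilon\big)^{2/3}+d\,(d/M)^p\Big).$$
No bound on the weights, the Lipschitz constant or the Jacobian error is assumed. The first term grows with the number of steps. For $N\ge d$ it is attained, up to logarithms, by ReLU networks with one hidden layer. As a result, the order of the solver determines its robustness to score error: in fixed dimension, the best worst-case error of the standard schemes is $(N\varepsilon)^{2p/(3p+1)}$, up to logarithms.

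## 1. Introduction

Score-based generative models add Gaussian noise to data, learn the score of the noisy distributions by regression, and use it to reverse the noising [HJA, S+]. The reversal can be a stochastic differential equation or a deterministic probability flow ODE. The ODE is attractive because high-order solvers integrate it in few steps.

For stochastic samplers, the regression loss is all that needs to be known about the learned score. An $L^2$ error $\varepsilon$ contributes $O(\varepsilon)$ in total variation, however many steps are taken [C+].

For deterministic samplers this fails. Li, Wei, Chi and Chen [LWCC] give an example in which an arbitrarily small score error rounds the iterate to a fine lattice. Positive results therefore control derivatives. The analyses in [LWCC, LZWC, WH] assume that the Jacobian of the learned score is close to the true one. Gao and Jiao [GJa] treat Runge–Kutta schemes with ReLU networks in Wasserstein distance, under Lipschitz and one-sided Lipschitz constraints on the network. Zhou [Z] shows that without such constraints, rare trajectories can make the Wasserstein error diverge as the grid is refined, even though the laws converge weakly.

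The closest work is that of Huang, Huang and Lin [HHL]. They assume that the first two derivatives of the learned score are bounded, and prove the total variation bound $O(d^{7/4}\varepsilon^{1/2}+d(dH_{\max})^p)$ for $p$-th order schemes with maximal step $H_{\max}$. They compare the learned scheme with an oracle scheme driven by the true score. The regularity of the learned score enters only this comparison, through a Gagliardo–Nirenberg inequality and the invertibility of the steps. Their score term does not depend on the step size or, apart from its constant, on the order.

A ReLU network is not $C^2$, and with arbitrary weights its steps need not be invertible. However, it cannot oscillate indefinitely, whereas the lattice example needs very many pieces. This suggests a question.

*Can the regularity of the learned score be replaced by a count of its pieces? If so, are the score error and the discretization still independent?*

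We show that the first answer is yes and the second is no, and we determine the interaction up to logarithmic factors.

| paper | assumption beyond $L^2$ accuracy | distance | score term | high order |
|---|---|---|---|---|
| [LWCC] | Jacobian error $\varepsilon_J$ | TV | $\sqrt d\,\varepsilon+d\,\varepsilon_J$ | no |
| [LZWC, WH] | Jacobian error $\varepsilon_J$ | TV | involves $\varepsilon$ and $\varepsilon_J$ | yes |
| [HHL] | two bounded derivatives | TV | $d^{7/4}\varepsilon^{1/2}$ | yes |
| [GJa] | Lipschitz and one-sided Lipschitz bounds | $W_2$ | linear | yes |
| Theorems 3.6, 3.7 | crossing number $N$ | TV | $M^{1/3}((N+d)\varepsilon)^{2/3}$, sharp for $N\ge d$ | yes |

*Table 1. Guarantees for deterministic samplers, omitting logarithms. The assumptions are not nested.*

### 1.1. Our Contributions

- Theorem 3.6 proves convergence for piecewise polynomial scores with arbitrary coefficients, on non-uniform grids. Its step size restriction does not depend on the learned score. To our knowledge, it is the first total variation guarantee for these samplers that covers ReLU networks with no hypothesis on their derivatives.
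- Theorem 3.7 gives a matching lower bound for the score term when $N\ge d$. It holds for every scheme with nonnegative weights and every sufficiently fine grid.
- Corollary 3.8 identifies the best number of steps. The resulting exponents of $N\varepsilon$ are $\frac12,\frac47,\frac35,\frac8{13}$ for the standard schemes of orders $1,2,3,4$.
- Proposition 3.9 shows that the effect is macroscopic. With $\varepsilon^{-2}$ Euler steps, three ReLU units can send a constant fraction of all samples to any prescribed point.

### 1.2. Notations

- Diacritics: a tilde refers to the scheme with the learned score, and a bar to the oracle scheme.
- Norms: $\|\cdot\|$ is the Euclidean norm of a vector, or the operator norm of a linear or multilinear map. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$.
- Random variables: $Z,Z',W$ are independent standard Gaussian vectors, independent of the data. We write $\mathcal L$ for a law, $F_\#\nu$ for a pushforward, and $x\wedge y=\min\{x,y\}$.
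- Constants: $C,c,c_0>0$ depend only on the parameters $D,\tau$ below and on the Runge–Kutta tableau. In Theorem 3.7, Proposition 3.9 and Section 5 they may also depend on $T$.

## 2. Score-based Generative Model

### 2.1. Forward and Reverse Process

Let $X_0\sim\mu_*$ be the data. At time $t$ the Ornstein–Uhlenbeck process has the law $q_t$ of $\lambda_tX_0+\sigma_tZ$, where $\lambda_t=e^{-t}$ and $\sigma_t^2=1-e^{-2t}$. Fix $\tau\in(0,1)$ and $T\ge\tau+1$, and put $\varrho_t=q_{T-t}$ for $0\le t\le T-\tau$. The probability flow ODE
$$\partial_tY_t=V_t(Y_t),\qquad V_t(x)=x+\nabla\log\varrho_t(x),$$
transports $\varrho_0$ to $\varrho_t$. We denote the learned score by $s_t$ and its error by $\delta_t=s_t-\nabla\log\varrho_t$.

### 2.2. Piecewise Polynomial Scores

**Definition 2.1.** A map $s:\mathbb R^d\to\mathbb R^d$ is *piecewise polynomial of degree $n$* if $\mathbb R^d$ has a locally finite partition into semialgebraic *cells*, on each of which $s$ agrees with a polynomial map of degree at most $n$. Continuity is not required. For a time $t$, consider the random ellipse
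$$\Gamma(\theta)=\lambda_{T-t}X_0+\sigma_{T-t}(Z\cos\theta+Z'\sin\theta),\qquad\theta\in\mathbb R/2\pi\mathbb Z. \tag{2.1}$$
An angle is a *crossing* if the cell containing $\Gamma(\cdot)$ is not constant on any neighborhood of it. The *crossing number* of $s$ at time $t$ is the expected number of crossings.

The law of $\Gamma$ is invariant under shifts of $\theta$, and $\Gamma(\theta)\sim\varrho_t$. The crossing number can be estimated from data without knowing the true score.

### 2.3. ODE Solver

Take a grid $0=t_0<\dots<t_M=T-\tau$ and set
$$H_i=t_{i+1}-t_i,\qquad H_{\max}=\max_iH_i,\qquad \Sigma=\sum_{i=0}^{M-1}\sqrt{H_i}\le\sqrt{TM}.$$
An explicit Runge–Kutta scheme with $S$ stages and tableau $(a_{jl},b_j,c_j)$ has stage times $t_{ij}=t_i+c_jH_i$. Its $i$-th step is
$$\widetilde\phi_i(x)=x+H_i\sum_{j=1}^Sb_jk_j,\qquad k_j=(V_{t_{ij}}+\delta_{t_{ij}})\Big(x+H_i\sum_{l<j}a_{jl}k_l\Big).$$
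The oracle step $\bar\phi_i$ is the same map with $\delta=0$. Starting from a common law $\widetilde\varrho_0=\bar\varrho_0$, the two schemes produce the laws $\widetilde\varrho_{t_i}$ and $\bar\varrho_{t_i}$.

## 3. Convergence Analysis and Main Results

**Assumption 3.1.** The distribution $\mu_*$ is supported in $[-D,D]^d$.

**Assumption 3.2.** The score error satisfies $\sum_{i}H_i\varepsilon_i^2\le\varepsilon^2$, where $\varepsilon_i^2=\sum_{j=1}^S\int\|\delta_{t_{ij}}\|^2\varrho_{t_{ij}}\,dx$.

**Assumption 3.3.** The tableau is fixed and explicit, has order $p\ge1$, and satisfies $c_j=\sum_la_{jl}\in[0,1]$.

**Assumption 3.4.** At every stage time $t$, the score $s_t$ is piecewise polynomial of degree $n\ge1$ and has crossing number at most $N$.

Assumption 3.2 follows from the discrete-time score matching assumption of [HHL], with $\varepsilon^2=S\sigma_\tau^{-2}\varepsilon_{\rm score}^2$. Assumption 3.4 replaces their derivative and growth bounds. The next proposition, proved in Appendix C, shows that it holds automatically for ReLU networks, and that $N\varepsilon$ can be made small for every target.

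**Proposition 3.5.**

1. *A ReLU network with hidden widths $w_1,\dots,w_m$, arbitrary weights and arbitrary skip connections satisfies Assumption 3.4 with $n=1$ and $N=2w_1\prod_{l\ge2}(2w_l+1)$.*
2. *Under Assumption 3.1, for every $n\ge1$ and $N\ge2Cd^2$ there is a score satisfying Assumption 3.4 with $\sup_{t,x}\|\delta_t(x)\|\le C\sqrt d\,(Cd^2/N)^{n+1}$.*

Our main upper bound is proved in Section 4.

**Theorem 3.6.** *Adopt Assumptions 3.1–3.4 and put $L=n\log(4n(N+d)M)$. There is an exponent $\gamma$, depending only on $S$ and $p$, such that for $H_{\max}\le c_0/d$,*
$$\mathsf{TV}(\varrho_{T-\tau},\widetilde\varrho_{T-\tau})\le\mathsf{TV}(\varrho_0,\widetilde\varrho_0)+CL^\gamma\Big[\big((N+d)\,\varepsilon\,\Sigma\big)^{2/3}+Td\,(dH_{\max})^p\Big]. \tag{3.1}$$

For $\widetilde\varrho_0=\mathcal N(0,I)$ the first term is at most $Ce^{-T}\sqrt d$ [HHL]. On a uniform grid, $\Sigma^{2/3}=((T-\tau)M)^{1/3}$. The remaining three results are proved in Section 5.

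**Theorem 3.7.** *Adopt Assumption 3.3 and suppose that all $b_j\ge0$. Let $\mu_*$ be the point mass at the origin of $\mathbb R^d$, and let $\widetilde\varrho_0$ be $\varrho_0$ or $\mathcal N(0,I)$. For every $N\ge6$, $\varepsilon>0$ and every grid with $H_{\max}\le c_0$, there is a score satisfying Assumptions 3.2 and 3.4 such that*
$$\mathsf{TV}(\widetilde\varrho_{T-\tau},\bar\varrho_{T-\tau})\ge c\big(1\wedge(N\varepsilon\Sigma)^{2/3}\big).$$
*Each $s_t$ is a linear map plus one hidden layer of at most $N/2$ ReLU units.*

Now use $M$ uniform steps and $\widetilde\varrho_0=\varrho_0$. Let $\mathcal E(M)$ be the supremum of $\mathsf{TV}(\varrho_{T-\tau},\widetilde\varrho_{T-\tau})$ over all targets and scores satisfying Assumptions 3.1, 3.2 and 3.4.

**Corollary 3.8.** *Adopt Assumption 3.3, and suppose that all $b_j\ge0$ and $\sum_jb_jc_j^p\ne\frac1{p+1}$. Fix $d,D,T$, and fix $\tau$ outside a finite set depending on $T$ and the tableau. There are constants $c,C,M_0$, independent of $n,N,\varepsilon$, such that for $N\ge6$ and $M\ge M_0$,*
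$$c\Big(1\wedge\big[(MN^2\varepsilon^2)^{1/3}+M^{-p}\big]\Big)\le\mathcal E(M)\le CL^\gamma\big[(MN^2\varepsilon^2)^{1/3}+M^{-p}\big].$$
*Hence, for $N\varepsilon\le c$ and up to a factor $CL^\gamma$, the minimum over $M\ge M_0$ is*
$$(N\varepsilon)^{\frac{2p}{3p+1}},\qquad\text{attained at}\qquad M\asymp(N\varepsilon)^{-\frac2{3p+1}}.$$

The four standard tableaus in [HHL, Table 2] qualify. Their weights are nonnegative, and $\sum_jb_jc_j^p$ equals $0,\frac12,\frac29,\frac5{24}$ for $p=1,2,3,4$.

**Proposition 3.9.** *In the setting of Theorem 3.7, take $d=1$ and the Euler scheme with $M$ uniform steps. For every $y_*\in\mathbb R$ there is a score of the same form, satisfying Assumptions 3.2 and 3.4, such that*
$$\widetilde\varrho_{T-\tau}(\{y_*\})\ge c\big(1\wedge(MN^2\varepsilon^2)^{1/3}\big).$$

### 3.1. Proof Mechanism Without Score Regularity

We keep the one-step decomposition of [HHL]. Since any measurable map contracts total variation,
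$$\mathsf{TV}(\widetilde\varrho_{t_{i+1}},\varrho_{t_{i+1}})\le\underbrace{\mathsf{TV}(\widetilde\varrho_{t_i},\varrho_{t_i})}_{I_1}+\underbrace{\mathsf{TV}\big((\widetilde\phi_i)_\#\varrho_{t_i},(\bar\phi_i)_\#\varrho_{t_i}\big)}_{I_2}+\underbrace{\mathsf{TV}\big((\bar\phi_i)_\#\varrho_{t_i},\varrho_{t_{i+1}}\big)}_{I_3}. \tag{3.2}$$
The term $I_3$ involves only the true score, and we quote its estimate. The new work concerns $I_2$.

Informally, one step displaces points by $f=H\delta$. The set where $\|f\|>h$ has mass at most $(H\varepsilon_i/h)^2$. Outside it, each of the $N$ pieces can tear or fold a mass of order $h$. The best $h$ gives $(NH\varepsilon_i)^{2/3}$ per step. This is larger than order $H$, so the sum over the steps grows as the grid is refined.

To make this rigorous without a Jacobian formula, we use the Gaussian noise already present in $X\sim\varrho_t$. If $X'$ is obtained by resampling a part of this noise of size $r$, then that part hides a shift by $g(X')$ up to accuracy $r$. Passing through dyadic values of $r$ bounds $\mathsf{TV}(\mathcal L(X+g(X)),\mathcal L(X))$ by the increments of $g$. We then bound these increments by counting crossings.

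Several ingredients have precedents. Freezing a perturbation so that the remaining noise smooths it is the device of Fournier and Printems [FP]. Counting sign changes along Gaussian ellipses is Kane's method for noise sensitivity [K]. For smooth maps, total variation between Gaussian images is bounded in [D] for polynomials and in [KZ] for Sobolev maps.

**Remark 3.10.** The scores in Theorem 3.7 depend on the grid and have slopes of order $1/H_i$. They therefore do not contradict [HHL]. The theorem concerns the worst case, and does not say that refinement harms every trained network.

**Remark 3.11.** The bound in Proposition 3.5(1) is exponential in the depth, like the usual counts along lines [T]. Theorem 3.6 uses only the actual mean number of crossings, which can be much smaller. For example, at random initialization the mean number of pieces along a line is linear in the number of neurons [HR].

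## 4. Discrete ODE Flows and Main Proofs

Fix a step $i$ and write $t=t_i$, $H=H_i$, $u_j=t_{ij}$, $\widetilde\phi=\widetilde\phi_i$ and $\bar\phi=\bar\phi_i$. Throughout this section we adopt Assumptions 3.1–3.4 and assume $H\le c_0/d$, with $c_0\le\frac12$ small.

**Theorem 4.1.** *For $\eta\in(0,1)$ and $\ell=n\log(4n(N+d)/\eta)$,*
$$\mathsf{TV}(\widetilde\phi_\#\varrho_t,\bar\phi_\#\varrho_t)\le C\ell^{S+1}\Big[\big((N+d)H\varepsilon_i\big)^{2/3}+\eta+e^{-c/(dH)}\Big].$$

### 4.1. Stage Maps and Correlated Pairs

Put $a_{S+1,l}=b_l$. For $e=(e_1,\dots,e_S)\in(\mathbb R^d)^S$, define recursively
$$\psi_j(x,e)=x+\sum_{l<j}a_{jl}\big[HV_{u_l}(\psi_l(x,e))+e_l\big],\qquad1\le j\le S+1. \tag{4.1}$$
The oracle stages are $\bar\psi_j=\psi_j(\cdot,0)$, and $\bar\psi_{S+1}=\bar\phi$. The learned step results from the successive choices $e_l=H\delta_{u_l}(\psi_l(x,e))$.

**Lemma 4.2.** *Each $\bar\psi_j$ is a diffeomorphism, with $\|\bar\psi_j(x)-x\|\le CH(\sqrt d+\|x\|)$ and $\|\nabla\bar\psi_j-I\|_*\le CdH$. Define $G_j$ by $\psi_j(x,e)=\bar\psi_j(x+G_j(x,e))$. The first derivatives of $\psi_j$ and $G_j$ in $(x,e)$ are bounded by $C$, and the second derivatives by $C\sqrt d$. Moreover, $\|G_j(x,e)\|\le C\sum_{l<j}\|e_l\|$ and*
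$$\|G_j(x,e)-G_j(x',e')\|\le C\sum_{l<j}\big(\|e_l-e_l'\|+\sqrt d\,\|e_l\|\,\|x-x'\|\big). \tag{4.2}$$

Let $r_k=2^{-k}\sigma_\tau$ for $k\ge0$. For $u\in[0,T-\tau]$ and $0<r\le r_0$, let $P_u^r$ be the law of $(X,X')$, where
$$\xi=\lambda_{T-u}X_0+(\sigma_{T-u}^2-r^2)^{1/2}W,\qquad X=\xi+rZ,\qquad X'=\xi+rZ'. \tag{4.3}$$
Both marginals equal $\varrho_u$. The oracle stages distort this law by at most a constant factor, outside a small event.

**Lemma 4.3.** *For $j\le S$, $0<r\le r_0$ and measurable $\varphi$ with values in $[0,1]$,*
$$\mathbb E_{P_t^r}\,\varphi\big(\bar\psi_j(X),\bar\psi_j(X')\big)\le C\,\mathbb E_{P_{u_j}^r}\varphi+Ce^{-c/(dH)}.$$

Both lemmas are proved in Appendix A.

### 4.2. A Multiscale Coupling

For a measurable map $g:\mathbb R^d\to\mathbb R^d$, and with the variables (4.3), set
$$\omega_u(g,r)=\mathbb E\Big[1\wedge\frac{\|g(X)-g(X')\|}r\Big],\qquad\kappa_u(g,r)=\mathbb E\,\mathsf{TV}\big(\mathcal L(X+g(X)\mid\xi),\ \mathcal L(X+g(X')\mid\xi)\big).$$
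Given an integer $K\ge0$, define
$$\Omega(g)=\mathbb E_{\varrho_t}\Big[1\wedge\frac{\|g\|}{r_0}\Big]+\sum_{k=0}^K\omega_t(g,r_k)+\kappa_t(g,r_K). \tag{4.4}$$

**Lemma 4.4.** *If $0\le k\le K$ and $(X,X')\sim P_t^{r_k}$, then the law of $(X+g(X),X'+g(X'))$ is within $3\Omega(g)$ of $P_t^{r_k}$ in total variation.*

*Proof.* Write $\omega_l=\omega_t(g,r_l)$ and $\kappa_l=\kappa_t(g,r_l)$. We use the convexity of total variation and the bound
$$\mathsf{TV}\big(\mathcal N(x,r^2I),\mathcal N(y,r^2I)\big)\le1\wedge\frac{\|x-y\|}{2r}. \tag{4.5}$$
Let $\xi_0$ be the variable $\xi$ in (4.3) for $u=t$ and $r=r_0$. Obtain $\xi_{l+1}$ from $\xi_l$ by adding an independent $\mathcal N(0,(r_l^2-r_{l+1}^2)I)$ vector. Let $Y_l=\xi_l+r_lZ_l$ with fresh standard Gaussians $Z_l$. Then $(Y_l,Y_{l+1})\sim P_t^{r_l}$.

We first show that
$$\kappa_l\le\kappa_{l+1}+\omega_l\qquad(l<K). \tag{4.6}$$
Let $Y=\xi_K+r_KZ$. Conditionally on $\xi_l$, the laws of $Y+g(Y)$ and $Y+g(Y_{l+1})$ differ on average by at most $\kappa_{l+1}$. Given $\xi_l,\xi_{l+1},Y_l,Y_{l+1}$, the vector $Y$ has law $\mathcal N(\xi_{l+1},r_{l+1}^2I)$. By (4.5), replacing $g(Y_{l+1})$ with $g(Y_l)$ therefore costs at most $\omega_l$. This proves (4.6).

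Now realize $X$, $X'$ and one more vector $Y_k'$ by adding fresh $\mathcal N(0,r_k^2I)$ noises to $\xi_k$. We modify the pair in three stages.

1. Its two components are independent given $\xi_k$. Passing to $(X+g(Y_k),X'+g(Y_k'))$ thus costs at most $2\kappa_k$.
2. Condition on $\xi_k,X,Y_k,Y_k'$. By (4.5), passing to $(X+g(Y_k),X'+g(Y_k))$ costs at most $\omega_k$.
3. For $l=k,\dots,1$, replace the common shift $g(Y_l)$ with $g(Y_{l-1})$. Given $\xi_l,Y_l,Y_{l-1}$, the midpoint $(X+X')/2$ is Gaussian with variance $r_l^2-r_k^2/2\ge r_l^2/2$ and is independent of $X-X'$. A common shift moves only the midpoint, so the cost is at most $2\omega_{l-1}$. In the same way, removing the last shift $g(Y_0)$ costs at most the first term of (4.4).

Adding the costs and iterating (4.6) gives the claim. ∎

The last term of (4.4) is controlled by the next lemma, proved in Appendix B. It lets us stop after logarithmically many scales.

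**Lemma 4.5.** *Suppose that on each set of a countable Borel partition, $g$ agrees with a $C^2$ map on $\mathbb R^d$ whose second derivative is bounded by $A>0$. Let $\chi$ be the $P_t^r$-probability that $X$ and $X'$ lie in different sets. Then*
$$\kappa_t(g,r)\le C\big(\omega_t(g,r)+\chi+d\,(Ar)^{1/4}\big).$$

### 4.3. Oscillation of the Score Error

Let $u$ be one of the stage times $u_j$ and put $f=H\delta_u$.

**Lemma 4.6.** *Let $0<r\le r_0$. Under $P_u^r$, the two points lie in different cells of $s_u$ with probability at most $CNr$. If also $r\ge e^{-C_1\ell}$, then, with $C$ depending additionally on $C_1$,*
$$\omega_u(f,r)\le C\big(\ell(N+d)H\varepsilon_i\big)^{2/3}+\eta.$$

*Proof.* Let $\Gamma$ be the ellipse (2.1) at time $u$. Define $\vartheta\in(0,\pi/2]$ by $\cos\vartheta=1-r^2/\sigma_{T-u}^2$, so that $\vartheta\le Cr$. For every $\theta$, the pair $(\Gamma(\theta),\Gamma(\theta+\vartheta))$ has law $P_u^r$. If its points lie in different cells, the arc between them contains a crossing. By shift invariance this has probability at most $N\vartheta/2\pi$, which proves the first claim.

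**Truncation.** For $h>0$ let $\Pi(y)=y\,\big(1\wedge(2-\|y\|/h)_+\big)$. This map is $2$-Lipschitz and bounded by $h$. It is the identity for $\|y\|\le h$ and vanishes for $\|y\|\ge2h$. By Chebyshev's inequality,
$$\omega_u(f,r)\le\frac{2H^2\varepsilon_i^2}{h^2}+\frac1{2\pi r}\,\mathbb E\int_0^{2\pi}\big\|\Pi f(\Gamma(\theta+\vartheta))-\Pi f(\Gamma(\theta))\big\|\,d\theta. \tag{4.7}$$

**Approximation of the true score.** Fix the ellipse and put $\rho=c/(1+\sqrt d(\|Z\|+\|Z'\|))$. By Lemma A.1, for every real $\theta$ the function
$$\zeta\mapsto\nabla\log\varrho_u(\Gamma(\theta+\zeta))-\nabla\log\varrho_u(\Gamma(\theta))$$
is holomorphic and bounded by $C\sqrt d$ for $|\zeta|\le\rho$. Cut the circle into $\lceil2\pi/\rho\rceil$ equal arcs. On each, the Taylor polynomial of degree $m-1$ at the center approximates $\nabla\log\varrho_u\circ\Gamma$ within $C\sqrt d\,2^{-m}$.

Let $F(\theta)$ be $f(\Gamma(\theta))$ with the true score replaced by these polynomials. Cut the circle also at the crossings. This leaves $J$ open arcs, and $\mathbb EJ\le N+Cd$.

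**Length of the truncated curve.** Fix one of these arcs $\mathcal I$ and a vector $w\in\mathbb R^d$. On $\mathcal I$, the $m$-th derivative of $w\cdot F$ is a trigonometric polynomial of degree at most $n$. It vanishes identically or has at most $2n$ zeros. By Rolle's theorem, $w\cdot F$ is constant on $\mathcal I$ or takes each value at most $2n+m$ times. Hence
$$\int_{\mathcal I}|w\cdot F'|\,\mathbf 1_{\{|w\cdot F|\le8h\}}\,d\theta\le16h(2n+m). \tag{4.8}$$
If $\|y\|\le2h$, then $\mathbb P(|W\cdot y|>8h)\le\frac1{16}$. By Cauchy–Schwarz, for every vector $v$,
$$\mathbb E\big[|W\cdot v|\mathbf 1_{\{|W\cdot y|\le8h\}}\big]\ge\big(\sqrt{2/\pi}-\tfrac14\big)\|v\|\ge\tfrac12\|v\|.$$
Averaging (4.8) over $w=W$ gives $\int_{\mathcal I}\|F'\|\mathbf 1_{\{\|F\|\le2h\}}\,d\theta\le32h(2n+m)$. Each jump of $\Pi F$ has size at most $2h$. The variation of $\Pi F$ on the circle is therefore at most $Ch(n+m)J$.

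**Conclusion.** The $L^1$ distance between a function on the circle and its translate by $\vartheta$ is at most $\vartheta$ times its variation. Thus (4.7) yields
$$\omega_u(f,r)\le\frac{2H^2\varepsilon_i^2}{h^2}+Ch(n+m)(N+d)+\frac{C\sqrt d\,2^{-m}}r.$$
Some $m\le C\ell$ makes the last term at most $\eta$. Taking the infimum over $h$ finishes the proof. ∎

To apply Lemma 4.5 we need a crude derivative bound, although none was assumed. It comes for free: an accurate polynomial can have huge coefficients only on cells that are rarely visited. The following lemma is proved in Appendix B.

**Lemma 4.7.** *There is a map $f^\circ$ with $\|f^\circ\|\le\|f\|$ pointwise and*
$$\varrho_u(f^\circ\ne f)\le H^2\varepsilon_i^2+C\eta.$$
*On each cell of $s_u$, it agrees with a $C^2$ map on $\mathbb R^d$, called a branch, whose first two derivatives are bounded by $e^{C\ell}$.*

### 4.4. Proof of Theorem 4.1

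Set
$$\Delta=\big(\ell(N+d)H\varepsilon_i\big)^{2/3}+\eta+e^{-c/(dH)},$$
with $c$ from Lemma 4.3. We may assume $\Delta\le1$, and then $H^2\varepsilon_i^2\le\Delta$.

Let $f_l=H\delta_{u_l}$, and let $f_l^\circ$ be given by Lemma 4.7. Run the step with these modified errors. That is, define successively
$$\psi_l^\circ(x)=\psi_l(x,e(x)),\qquad e_l(x)=f_l^\circ(\psi_l^\circ(x)),\qquad g_l(x)=G_l(x,e(x)).$$
Then $\psi_l^\circ=\bar\psi_l\circ(\mathrm{id}+g_l)$ and $g_1=0$.

**Choice of $K$.** For each $j$, partition $\mathbb R^d$ according to the cells containing $\psi_1^\circ(x),\dots,\psi_{j-1}^\circ(x)$. On each part, $g_j$ agrees with the map obtained by using the corresponding branches of $f_1^\circ,\dots,f_{j-1}^\circ$ on all of $\mathbb R^d$. By the chain rule and Lemmas 4.2 and 4.7, the second derivative of this map is bounded by $A=e^{C\ell}$. Choose $K\le C\ell$ such that
$$Nr_K\le\eta,\qquad d\,(Ar_K)^{1/4}\le\eta.$$
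Then $r_K\ge e^{-C\ell}$, so Lemma 4.6 applies at all the scales $r_0,\dots,r_K$.

**Transfer to the perturbed stages.** For $l\le S$ and $k\le K$, consider the following functions of $(y,y')$:
$$\varphi_1=1\wedge\frac{\|f_l^\circ(y)-f_l^\circ(y')\|}{r_k},\qquad\varphi_2=1\wedge d\ell\,\|f_l^\circ(y)\|,\qquad\varphi_3=\mathbf 1_{\{f_l^\circ(y)\ne f_l(y)\}}.$$
For $k=K$, also let $\varphi_4$ be the indicator that $y$ and $y'$ lie in different cells of $s_{u_l}$.

Each of these functions has mean at most $C\Delta$ under $P_{u_l}^{r_k}$. For $\varphi_1,\varphi_3,\varphi_4$ this follows from Lemmas 4.6 and 4.7. For $\varphi_2$, use $1\wedge x\le x^{2/3}$ and Jensen's inequality. Applying Lemma 4.4 and then Lemma 4.3, we obtain for each of them
$$\mathbb E_{P_t^{r_k}}\,\varphi\big(\psi_l^\circ(X),\psi_l^\circ(X')\big)\le3\Omega(g_l)+C\Delta. \tag{4.9}$$

**Induction over the stages.** Put $\Delta_j=\Delta+\sum_{l<j}\Omega(g_l)$. We claim that each of the $K+3$ terms of $\Omega(g_j)$ is at most $C\Delta_j$.

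For the first term, use $\|g_j\|\le C\sum_{l<j}\|e_l\|$ and (4.9) for $\varphi_2$.

Under $P_t^{r_k}$ we have $\|X-X'\|\le C\sqrt d\,\ell\,r_k$ outside an event of probability $\eta$. Hence (4.2), together with (4.9) for $\varphi_1$ and $\varphi_2$, gives $\omega_t(g_j,r_k)\le C\Delta_j$.

For the last term, apply Lemma 4.5 with the partition above. By (4.9) for $\varphi_4$, its probability $\chi$ is at most $C\Delta_j$. The choice of $K$ then gives $\kappa_t(g_j,r_K)\le C\Delta_j$.

Thus $\Omega(g_j)\le C\ell\Delta_j$. Since $\Omega(g_1)=0$, we conclude that $\Omega(g_j)\le C\ell^{j-1}\Delta$ for all $j\le S+1$.

**Conclusion.** By Lemma 4.4,
$$\mathsf{TV}\big((\psi_{S+1}^\circ)_\#\varrho_t,\bar\phi_\#\varrho_t\big)\le\mathsf{TV}\big((\mathrm{id}+g_{S+1})_\#\varrho_t,\varrho_t\big)\le C\ell^S\Delta.$$
Moreover, $\widetilde\phi(x)=\psi_{S+1}^\circ(x)$ unless $f_l^\circ$ and $f_l$ differ at $\psi_l^\circ(x)$ for some $l$. By (4.9) for $\varphi_3$, this has $\varrho_t$-probability at most $C\ell^{S-1}\Delta$. The theorem follows. ∎

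### 4.5. Proof of the Main Total Variation Theorem 3.6

We quote the oracle estimate [HHL, Proposition A.5]. Under Assumptions 3.1 and 3.3, for $H_i\le c_0/d$, it gives
$$I_3\le C(dH_i)^{p+1}\big(1+\sqrt{\log d}\big)^{\gamma_2},$$
where $\gamma_2$ depends only on $p$.

Apply Theorem 4.1 with $\eta=M^{-p-1}$, so that $\ell\le CL$, and sum (3.2) over $i$. By Hölder's inequality and Assumption 3.2,
$$\sum_i(H_i\varepsilon_i)^{2/3}=\sum_i(H_i\varepsilon_i^2)^{1/3}\big(\sqrt{H_i}\big)^{2/3}\le(\varepsilon\Sigma)^{2/3}.$$
Since $T-\tau\ge1$, we have $M\eta=M^{-p}\le H_{\max}^p$. Finally, $e^{-c/(dH_i)}\le C(dH_i)^{p+1}$ and $\sum_i(dH_i)^{p+1}\le Td(dH_{\max})^p$. This proves (3.1) with $\gamma=\max\{S+1,\gamma_2\}$. ∎

## 5. Sharp Bounds

In this section $\mu_*$ is the point mass at the origin. Then $V_t(x)=\alpha(t)x$ with $\alpha(t)=1-\sigma_{T-t}^{-2}$. We perturb only the first coordinate of the score, by a function of that coordinate, so we may take $d=1$.

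The oracle scheme is linear. Started at $z$, its $i$-th iterate is $\rho_iz$ and its stage points are $\rho_{ij}z$. For small $H_{\max}$, all these factors lie in $[1/C,C]$. We normalize the learned steps by
$$\Psi_i(z)=\widetilde\phi_i(\rho_iz)/\rho_{i+1},\qquad\Psi=\Psi_{M-1}\circ\dots\circ\Psi_0,$$
so that the learned output is $\rho_M\Psi(z)$. By (4.1),
$$e_j=H_i\delta_{t_{ij}}\Big(\rho_{ij}z+\sum_{l<j}a_{jl}^{(i)}e_l\Big),\qquad\Psi_i(z)=z+\frac1{\rho_{i+1}}\sum_jb_j^{(i)}e_j, \tag{5.1}$$
with constants $a_{jl}^{(i)}=a_{jl}+O(H_i)$ and $b_j^{(i)}=b_j+O(H_i)$.

A *hat* is a multiple of a function $(w-|y-y_0|)_+$, and it uses three ReLU units. Put $k=\lfloor N/6\rfloor$. By Proposition 3.5(1), Assumption 3.4 holds whenever each $\delta_t$ is a sum of at most $k$ hats.

### 5.1. Proof of Theorem 3.7

We let different steps distort disjoint portions of the mass. Some care is needed because several stages may read the score at the same time.

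**The perturbation.** Call a step $i$ *good* if each neighboring step has length at most $64H_i$. Any other step satisfies $\sqrt{H_i}\le(\sqrt{H_{i-1}}+\sqrt{H_{i+1}})/8$, where a missing neighbor has length zero. The good steps therefore contribute at least $\frac34\Sigma$ to $\Sigma$.

Choose $j_*$ with $b_{j_*}\ge1/S$. The times $t_{ij_*}$ are strictly increasing in $i$. For small $\beta,w>0$ and each good $i$, set $w_i=w\sqrt{H_i}$ and
$$\delta_{t_{ij_*}}(y)=\frac\beta{H_i}\sum_{m=1}^k\big(w_i-|y-y_{im}|\big)_+,\qquad y_{im}\in[1,2].$$
At all other times let $\delta_t=0$.

The hat $(i,m)$ is read by the stages $(i',j)$ with $t_{i'j}=t_{ij_*}$. These belong to at most two steps, each with $H_{i'}\le64H_i$. Define the *footprint* of the hat as the open set
$$U_{im}=\bigcup_{(i',j):\,t_{i'j}=t_{ij_*}}\rho_{i'j}^{-1}\,(y_{im}-w_i,\ y_{im}+w_i).$$
Choose the centers one at a time, in order of decreasing width. A previously placed hat of half-width $w'$ makes the footprints intersect only for a set of centers of measure at most $Cw'$. So if $kw\Sigma\le c$, all footprints can be made disjoint.

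**The steps preserve each footprint.** Hats at the same time have disjoint interiors of support. Every function $H_{i'}\delta_{t_{i'j}}$ is thus $64\beta$-Lipschitz, and $\Psi_{i'}-\mathrm{id}$ is $C\beta$-Lipschitz by (5.1). For small $\beta$, each $\Psi_{i'}$ is an increasing homeomorphism.

By induction over the stages, $\Psi_{i'}$ fixes every point outside the footprints of the hats that it reads. Since the footprints are open and disjoint, it fixes the endpoints of every component of every footprint. It therefore maps each such component onto itself.

**Each hat leaves a displacement.** Let $z\in U_{im}$, and suppose that step $i'$ reads the hat $(i,m)$. By disjointness, $0\le H_{i'}\delta_{t_{i'j}}(\rho_{i'j}z)\le64\beta w_i$ for all $j$. By (5.1), $e_j$ differs from this number by at most $C\beta\sum_{l<j}|e_l|$. Hence $|e_j|\le C\beta w_i$, and
$$\Psi_{i'}(z)-z=\frac1{\rho_{i'+1}}\sum_jb_jH_{i'}\delta_{t_{i'j}}(\rho_{i'j}z)+O\big((\beta+H_{\max})\beta w_i\big).$$
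The sum is nonnegative. It is at least $\beta w_i/S$ when $i'=i$ and $z=y_{im}/\rho_{ij_*}$.

Let $z_{im}\in U_{im}$ be the initial point that enters step $i$ at $y_{im}/\rho_{ij_*}$. At most two steps move it. Fixing $\beta$ and $c_0$ small, we get $\Psi(z_{im})-z_{im}\ge cw_i$.

**Conclusion.** Let $z_{im}^-$ be the left endpoint of the component of $U_{im}$ containing $z_{im}$. The intervals $(z_{im}^-,\Psi(z_{im}))$ are disjoint, and their preimages under $\Psi$ are the intervals $(z_{im}^-,z_{im})$. The density of $\widetilde\varrho_0$ is bounded below on the footprints. Testing on the union of these intervals gives
$$\mathsf{TV}(\widetilde\varrho_{T-\tau},\bar\varrho_{T-\tau})=\mathsf{TV}(\Psi_\#\widetilde\varrho_0,\widetilde\varrho_0)\ge ck\sum_{i\text{ good}}w_i\ge ckw\Sigma.$$
The densities $\varrho_t$ are uniformly bounded, so
$$\sum_iH_i\varepsilon_i^2\le C\sum_{i\text{ good}}\frac{kw_i^3}{H_i}\le Ckw^3\Sigma.$$
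Take $w=c\min\{(\varepsilon^2/(k\Sigma))^{1/3},\,1/(k\Sigma)\}$ with $c$ small. Then Assumption 3.2 holds, and $kw\Sigma\ge c(1\wedge(N\varepsilon\Sigma)^{2/3})$. ∎

### 5.2. Proof of Corollary 3.8

The upper bound is Theorem 3.6. For the point mass, the true score is linear and hence admissible. Theorem 3.7 and the triangle inequality therefore give $\mathcal E(M)\ge c(1\wedge(MN^2\varepsilon^2)^{1/3})$. It remains to show that the oracle error is at least $cM^{-p}$.

Let $H=(T-\tau)/M$. Since $\alpha'=2\alpha(1-\alpha)$, each derivative $\alpha^{(m)}$ is a polynomial in $\alpha$ with lowest term $2^m\alpha$. The factor $\rho_{i+1}/\rho_i$ is a polynomial in the numbers $H\alpha(t_{ij})$, with constant term $1$ and linear part $H\sum_jb_j\alpha(t_{ij})$. As the scheme has order $p$, Taylor expansion gives
$$\log\frac{\rho_{i+1}}{\rho_i}-\int_{t_i}^{t_{i+1}}\alpha\,dt=H^{p+1}Q(\alpha(t_i))+O(H^{p+2}),$$
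where $Q$ is a polynomial depending only on the tableau. Its linear coefficient is
$$\frac{2^p}{p!}\Big(\sum_jb_jc_j^p-\frac1{p+1}\Big)\ne0.$$

The function $\alpha$ is strictly monotone, so $Q\circ\alpha$ has finitely many zeros. By Rolle's theorem, $E=\int_0^{T-\tau}Q(\alpha(t))\,dt$ vanishes for only finitely many $\tau$. For any other $\tau$, the laws $\bar\varrho_{T-\tau}$ and $\varrho_{T-\tau}$ are centered Gaussians whose standard deviations have ratio $1+EH^p+O(H^{p+1})$. Their distance is at least $cM^{-p}$ for large $M$. Balancing the two terms gives the last assertion. ∎

### 5.3. Proof of Proposition 3.9

For the Euler scheme, $\Psi_i(z)=z+H\delta_{t_i}(\rho_iz)/\rho_{i+1}$. We may therefore prescribe $\Psi_i-\mathrm{id}$ to be any sum of $k$ hats, and then $H\varepsilon_i^2\le CM\int(\Psi_i(z)-z)^2dz$.

Let $kMw\le1$ and $z_m=m(M+1)w$. For $0\le i\le M-2$, take
$$\Psi_i(z)=z+\sum_{m=1}^k\big(w-|z-z_m-iw|\big)_+.$$
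This map collapses $[z_m+iw,z_m+(i+1)w]$ to its right endpoint and fixes $[z_m+(i+1)w,z_m+(M-1)w]$. By induction, these $M-1$ steps collapse each interval $[z_m,z_m+(M-1)w]$ to a point. The intervals lie in $[0,4]$, so the $k$ resulting atoms have total mass at least $ckMw$. The contribution to $\sum_iH\varepsilon_i^2$ is at most $CM^2kw^3$.

In the last step, center a hat at each atom, with the height that sends the atom to $y_*/\rho_M$. These hats can be arbitrarily narrow, so their contribution can be made smaller than $\varepsilon^2/2$. The choice $w=c\min\{(\varepsilon^2/(kM^2))^{1/3},\,1/(kM)\}$ completes the proof. ∎

## 6. Conclusion

For piecewise polynomial scores, a count of pieces can replace every derivative assumption in the total variation analysis of Runge–Kutta samplers. The price is a score term that grows like the cube root of the number of steps, and in the worst case this growth is real. A high-order solver needs fewer steps, and is therefore also more tolerant of score error.

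Several questions remain. The upper and lower bounds for the score term differ by a power of $L$, and by the replacement of $N$ with $N+d$. We did not track the dependence on $\tau$. Networks with smooth, non-polynomial activations are not covered by Assumption 3.4. Finally, the bound is useful only when $(N+d)\varepsilon\sqrt M$ is small, and we have not measured this quantity for trained networks.

## Appendix A. Estimates on the True Score and the Oracle Stages

The first lemma is standard. See [GJb] for much finer results on analyticity.

**Lemma A.1.** *For $u\in[0,T-\tau]$ and $x\in\mathbb R^d$, both $v=\nabla\log\varrho_u$ and $v=V_u$ satisfy*
$$\|v(x)\|\le C(\sqrt d+\|x\|),\qquad\|\nabla v(x)\|_*\le Cd,\qquad\|\nabla^2v(x)\|\le Cd^{3/2}.$$
*The map $w\mapsto v(x+w)-v(x)$ extends holomorphically to $\{w\in\mathbb C^d:\|w\|\le c/\sqrt d\}$ and is bounded there by $C\sqrt d$.*

*Proof.* Write $\lambda=\lambda_{T-u}$ and $\sigma=\sigma_{T-u}$. Let $\mathbb E_x$ denote expectation given $\lambda X_0+\sigma Z=x$, and put $m(x)=\mathbb E_xX_0$. Then $\nabla\log\varrho_u(x)=(\lambda m(x)-x)/\sigma^2$, and
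$$m(x+w)=\frac{\mathbb E_x\big[X_0e^{\lambda X_0\cdot w/\sigma^2}\big]}{\mathbb E_x\big[e^{\lambda X_0\cdot w/\sigma^2}\big]}.$$
The first two derivatives of $m$ are thus bounded multiples of the conditional covariance and third central moment of $X_0$. The nuclear norm of a covariance is its trace, and $\|X_0\|\le D\sqrt d$. This gives the three bounds. For complex $\|w\|\le c/\sqrt d$, the exponential is within $\frac12$ of $1$, which gives the last claim. ∎

### A.1. Proof of Lemma 4.2

Differentiating (4.1) gives
$$\nabla_x\psi_j-I=H\sum_{l<j}a_{jl}\nabla V_{u_l}\nabla_x\psi_l,\qquad\nabla^2\psi_j=H\sum_{l<j}a_{jl}\big(\nabla^2V_{u_l}[\nabla\psi_l,\nabla\psi_l]+\nabla V_{u_l}\nabla^2\psi_l\big),$$
and a similar recursion for $\nabla_e\psi_j$. Lemma A.1 and induction on $j$ give all the stated bounds on $\psi_j$ and $\bar\psi_j$, since $Hd\le1$ and $Hd^{3/2}\le\sqrt d$.

For small $c_0$, the map $\bar\psi_j-\mathrm{id}$ is $\frac12$-Lipschitz. So $\bar\psi_j$ is a diffeomorphism, and the first two derivatives of its inverse are bounded by $2$ and $C\sqrt d$. This gives the derivative bounds for $G_j(x,e)=\bar\psi_j^{-1}(\psi_j(x,e))-x$.

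Finally, $G_j$ depends only on $x,e_1,\dots,e_{j-1}$, and $G_j(x,0)=0$. Hence $\|G_j\|\le C\sum_{l<j}\|e_l\|$ and $\|\nabla_xG_j\|\le C\sqrt d\sum_{l<j}\|e_l\|$, which implies (4.2). ∎

### A.2. Proof of Lemma 4.3

Write $\psi=\bar\psi_j$ and $u=u_j$. Choose $\beta=C_1dH\le1$ such that $\|\nabla\psi-I\|_*\le\beta/2$. We use the fact that $\det(I+B)\ge1-\|B\|_*$ when $\|B\|_*<1$. It holds because the moduli of the eigenvalues of $B$ sum to at most $\|B\|_*$.

Under $P_t^r$, the midpoint and the difference are independent. The density of the pair is
$$p_t(x,x')=\pi_t\Big(\frac{x+x'}2\Big)\,(4\pi r^2)^{-d/2}e^{-\|x-x'\|^2/(4r^2)},$$
where $\pi_t$ is the mixture over $x_0\sim\mu_*$ of $\mathcal N(\lambda_{T-t}x_0,(\sigma_{T-t}^2-r^2/2)I)$. Put $y=\psi(x)$ and $y'=\psi(x')$. We compare the two factors of $p_t(x,x')$ with those of $p_u(y,y')$.

**The midpoint.** The variance in $\pi_t$ is at least $\sigma_\tau^2/2$. At a point $m$, the log-density of each component has time derivative $O(d+\|m\|^2)$ and gradient $O(\sqrt d+\|m\|)$. Suppose that $\|x\|^2,\|x'\|^2\le1/H$. By the displacement bound in Lemma 4.2,
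$$\pi_t\Big(\frac{x+x'}2\Big)\le C\pi_u\Big(\frac{y+y'}2\Big).$$
Since $dH\le c_0$, the supposition fails with probability at most $Ce^{-c/H}$.

**The difference.** Fix the midpoint of $x,x'$ and write $x-x'=\sqrt2\,rz$, so that $z$ is standard Gaussian. Then $y-y'=\sqrt2\,r(z+\beta v(z))$, where $v$ is odd and $\|\nabla v\|_*\le\frac12$.

The Gaussian Poincaré inequality gives $\mathbb E\|v(Z)\|^2\le\frac14$. Gaussian concentration then gives $\mathbb P(\|v(Z)\|^2>1/\beta)\le e^{-1/(2\beta)}$. The map $z\mapsto z-v(z)$ is a diffeomorphism with determinant at least $\frac12$, so a change of variables yields
$$\mathbb E\exp\big(Z\cdot v(Z)-\tfrac12\|v(Z)\|^2\big)\le2.$$
By Markov's inequality, outside an event of probability $3e^{-1/(2\beta)}$ we have both $\|v\|^2\le1/\beta$ and $z\cdot v\le2/\beta$. There, $\|z+\beta v\|^2\le\|z\|^2+5$.

We have shown that, outside an event of probability $Ce^{-c/(dH)}$,
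$$p_t(x,x')\le C\,p_u(\psi(x),\psi(x'))\det\nabla\psi(x)\det\nabla\psi(x').$$
Multiply by $\varphi(\psi(x),\psi(x'))$, integrate, and change variables. ∎

## Appendix B. Estimates at the Finest Scale

Both proofs use the following observation about a countable partition. Given $\xi$, let $\chi_\xi$ be the probability that $X$ and $X'$ lie in different sets. Then $X$ lies outside the most likely set with probability at most $\chi_\xi$. Indeed, if the sets have conditional probabilities $\pi_a$, then $\chi_\xi=1-\sum_a\pi_a^2\ge1-\max_a\pi_a$.

### B.1. Proof of Lemma 4.5

Put $\beta=d(Ar)^{1/4}$, which we may assume small. Fix $\xi$, and let $\omega_\xi,\kappa_\xi$ be the conditional quantities whose means are $\omega_t(g,r)$ and $\kappa_t(g,r)$. Replacing $g$ with the $C^2$ map of the most likely set changes each of them by at most $2\chi_\xi$. It suffices to prove $\kappa_\xi\le C(\omega_\xi+\beta)$ for this map.

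Write $g(\xi+rz)=g(\xi)+r(Bz+\mathcal R(z))$, where $\|\mathcal R(z)\|\le Ar\|z\|^2$ and $\|\nabla\mathcal R(z)\|\le Ar\|z\|$. Then $\mathbb E\|\mathcal R(Z)\|\le\beta$. Since $\mathbb E\|BZ\|^4\le3\|B\|_F^4$, the Paley–Zygmund inequality gives
$$\omega_\xi\ge c(1\wedge\|B\|_F)-2\beta.$$
It remains to show that $\kappa_\xi\le C(\|B\|_F+\beta)$ when $\|B\|_F\le\frac12$.

The quantity $\kappa_\xi$ is the distance between the laws of $Z+BZ+\mathcal R(Z)$ and $Z+BZ'+\mathcal R(Z')$. By (4.5), the second law is within $\|B\|_F+\beta$ of $\mathcal N(0,I)$. The first vector equals $(I+B)F(Z)$, where $F=\mathrm{id}+(I+B)^{-1}\mathcal R$.

The relative entropy of $\mathcal L((I+B)Z)$ with respect to $\mathcal N(0,I)$ is
$$\tfrac12\|B\|_F^2+\operatorname{tr}B-\log\det(I+B)\le C\|B\|_F^2.$$
By Pinsker's inequality, these two laws are within $C\|B\|_F$.

On the ball of radius $(Ar)^{-1/4}$ we have $\|\nabla F-I\|\le2\beta/d$. So $F$ is injective there, with $|\log\det\nabla F|\le C\beta$ and $\big|\|F(z)\|^2-\|z\|^2\big|\le C\beta$. The complement of the ball has Gaussian mass at most $d(Ar)^{1/2}\le\beta$. A change of variables on the ball shows that $\mathcal L(F(Z))$ and $\mathcal N(0,I)$ have common mass at least $1-C\beta$. The triangle inequality completes the proof. ∎

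### B.2. Proof of Lemma 4.7

We need two facts about a nonzero real polynomial $Q$ of degree at most $n$ on $\mathbb R^d$. Write $\|Q\|_2^2=\mathbb E\,Q(Z)^2$. The Carbery–Wright inequality [CW, Theorem 8] states that, with an absolute constant $C$,
$$\mathbb P\big(|Q(Z)|\le\beta\|Q\|_2\big)\le Cn\beta^{1/n}\qquad(\beta>0). \tag{B.1}$$
Second, every partial derivative of order $|\nu|\le2$ satisfies
$$|\partial^\nu Q(z)|\le n\big((d+1)(1+\|z\|)\big)^n\|Q\|_2. \tag{B.2}$$
To see this, expand $Q$ in orthonormal Hermite polynomials. Each derivative multiplies the $L^2$ norm by at most $\sqrt n$. There are at most $(d+1)^n$ basis polynomials of degree at most $n$, and the three-term recurrence bounds each by $(1+\|z\|)^n$.

Use (4.3) at time $u$ with $r=r_0\eta/(N+d)$. By the first claim of Lemma 4.6, $\mathbb E\chi_\xi\le C\eta$ for the cells of $s_u$. Put $R=(D+1)\sqrt d/\eta$. Each of $\|X\|$ and $\|\xi\|$ exceeds $R$ with probability at most $\eta$.

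Let $A_0=e^{C_2\ell}$, with $C_2$ to be chosen. Call a cell with polynomial map $P$ *regular* if all components of $HP$, and their partial derivatives of order at most two, are bounded by $A_0$ for $\|x\|\le2R$. Let $\zeta$ be a smooth radial cutoff with values in $[0,1]$ and first two derivatives bounded by $C$, equal to $1$ for $\|x\|\le R$ and to $0$ for $\|x\|\ge2R$.

Set $f^\circ=\zeta f$ on regular cells and $f^\circ=0$ elsewhere. The branches are $\zeta H(P-\nabla\log\varrho_u)$ and $0$. By Lemma A.1, their first two derivatives are bounded by $Cd^{3/2}(A_0+R)\le e^{C\ell}$.

If $f^\circ(X)\ne f(X)$, then one of the following holds:

1. $\|X\|>R$;
2. $\|f(X)\|>1$;
3. $X$ lies in an irregular cell and $\|Hs_u(X)\|\le CR$.

The first two events have total probability at most $\eta+H^2\varepsilon_i^2$. For the third, fix $\xi$ with $\|\xi\|\le R$. At a cost of $\chi_\xi$, we may restrict to the event that $X$ lies in the most likely cell.

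Suppose that this cell is irregular, with polynomial map $P$. Apply (B.2) for $\|z\|\le3R/r$. It shows that some component $Q$ of $z\mapsto HP(\xi+rz)$ has $\|Q\|_2\ge A_0e^{-C\ell}$, with $C$ independent of $C_2$. By (B.1),
$$\mathbb P\big(\|HP(X)\|\le CR\mid\xi\big)\le Cn\big(CRe^{C\ell}/A_0\big)^{1/n}\le\eta$$
once $C_2$ is large. Averaging over $\xi$ bounds the probability of the third event by $C\eta$. ∎

## Appendix C. Proof of Proposition 3.5

**(1)** Take as cells the sets on which the signs, in $\{-,0,+\}$, of all pre-activations are constant. There are finitely many, they are semialgebraic, and the network is affine on each.

Fix an ellipse and cut the circle layer by layer. Consider an arc on which the signs in the earlier layers are constant. On it, each pre-activation of layer $l$ has the form $a+b\cos\theta+c\sin\theta$, so it vanishes identically or at most twice. The first layer thus creates at most $2w_1$ cuts, and each later layer creates at most $2w_l$ new cuts per arc. Every crossing is a cut, which gives the bound.

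**(2)** Take as cells the half-open cubes of the lattice $h\mathbb Z^d$, with $h\le1$. On each cube, let $s_t$ be the Taylor polynomial of degree $n$ of $\nabla\log\varrho_t$ at the center.

The $k$-th coordinate of $\Gamma$ is a sinusoid of amplitude at most $(Z_k^2+Z_k'^2)^{1/2}$. Almost surely it meets $h\mathbb Z$ at most $2+4(Z_k^2+Z_k'^2)^{1/2}/h$ times. The crossing number is therefore at most $C_1d/h$, and we take $h=C_1d/N$.

Every point is within $h\sqrt d$ of the center of its cube. By Lemma A.1, the true score is holomorphic within distance $c/\sqrt d$ of that center and varies there by at most $C\sqrt d$. When $hd/c\le\frac12$, Cauchy's estimate bounds the Taylor remainder by $C\sqrt d\,(hd/c)^{n+1}$. This is the claimed bound. ∎
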